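# Sharp inner-iteration thresholds for inexact Hermitian and skew-Hermitian splitting methods with the optimal shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to leading order, how many unpreconditioned inner steps the inexact Hermitian/skew-Hermitian splitting (IHSS) iteration needs in order to converge for all positive definite systems with given spectral bounds. The shift is the classical optimal one and the step numbers are constant. The condition numbers $\kappa_h$ of the Hermitian part and $\kappa_{h,s}$ of the shifted skew-Hermitian normal equations both tend to infinity. For the standard form of IHSS the thresholds are $\frac14\kappa_h^{1/4}\ln\kappa_h$ conjugate gradient (CG) steps, and either $\frac12\sqrt{\kappa_{h,s}}\ln(\kappa_h\kappa_{h,s})$ Lanczos steps or $\frac14\sqrt{\kappa_{h,s}}\ln\kappa_h$ steps of residual-minimizing CG for the normal equations (CGNR). Slightly above both thresholds, IHSS asymptotically attains the worst-case rate of the exact iteration. Below either of them, we construct real banded systems on which it diverges geometrically. This gives the best worst-case computational efficiency with its leading constant, and shows that the Lanczos variant can be less efficient than the CGNR variant by an unbounded factor.

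*AMS classification:* 65F10; 65F50

*Keywords:* Hermitian/skew-Hermitian splitting; Inexact iterations; Lower bounds; Conjugate gradient method; Lanczos method

## 1. Introduction

Let

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1.1}$$

be a linear system in which $H$ is Hermitian positive definite and $S$ is skew-Hermitian. The HSS iteration of Bai, Golub and Ng [2] solves systems with $\alpha I+H$ and $\alpha I+S$ alternately, and converges for every $\alpha>0$. Denote by $\mathcal A$ the class of all such matrices, of any order, with

$$\lambda_-I\preceq H\preceq\lambda_+I,\qquad \|S\|_2\le\rho_s,$$

and put

$$\alpha^*=\sqrt{\lambda_-\lambda_+},\qquad \kappa_h=\frac{\lambda_+}{\lambda_-},\qquad \kappa_{h,s}=1+\frac{\rho_s^2}{\lambda_-\lambda_+}.$$

The shift $\alpha^*$ minimizes the worst-case convergence factor of HSS on $\mathcal A$.

In [3] the same authors studied the inexact iteration in which the first system is treated by $\mu$ CG steps and the second by $\nu$ steps of the Lanczos method [7,13] or of CG for the normal equations. For $\alpha=\alpha^*$ they gave step numbers sufficient for convergence. They then optimized the resulting efficiency estimates and concluded that the two variants are about equally efficient. All of these are estimates from one side. They leave open how many inner steps are necessary, and whether the comparison holds for the methods themselves.

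We answer both questions. The table gives the leading terms as $\kappa_h,\kappa_{h,s}\to\infty$, for $\alpha=\alpha^*$, constant step numbers, and the form of IHSS analyzed in [3].

| Inner solver | Sufficient according to [3, Theorems 4.3, 4.8] | Necessary and sufficient |
|---|---|---|
| CG, with Lanczos | $\frac14\kappa_h^{1/4}\ln(\kappa_h^3\kappa_{h,s})$ | $\frac14\kappa_h^{1/4}\ln\kappa_h$ |
| CG, with CGNR | $\frac12\kappa_h^{1/4}\ln\kappa_h$ | $\frac14\kappa_h^{1/4}\ln\kappa_h$ |
| Lanczos | $\sqrt{\kappa_{h,s}}\ln(\kappa_h\kappa_{h,s})$ | $\frac12\sqrt{\kappa_{h,s}}\ln(\kappa_h\kappa_{h,s})$ |
| CGNR | $\frac14\sqrt{\kappa_{h,s}}\ln(\kappa_h\kappa_{h,s})$ | $\frac14\sqrt{\kappa_{h,s}}\ln\kappa_h$ |

Each count can thus be reduced to the last column and no further. In particular, the unconditional convergence of HSS does not extend to arbitrary inner step numbers. The term $\ln\kappa_{h,s}$ can be removed for CGNR but not for Lanczos, which separates the two methods when the skew-Hermitian part dominates.

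The difficulty in the lower bounds is that the inner errors cannot be chosen freely. They are nonlinear functions of the current residual, and a right-hand side that is bad for the inner solver must be regenerated forever by the outer iteration. We construct orbits on which the inner solver is alternately inaccurate and exact, and on which the error is multiplied by a fixed number less than $-1$ every two steps.

Sufficient conditions in terms of inner tolerances appear in [2]. Later work treats attainable accuracy [4], experiments with low-precision inner solvers [14], and relative-error tests for related splittings [1]. We know of no published lower bound for the step numbers of IHSS, and of no sufficient counts smaller than those of [3]. Higgins, Reed and Szyld [11] show that the best of the first $\nu$ Lanczos iterates has a residual within a factor $\sqrt{\nu+1}$ of the minimal one. Their result concerns a single solve, whereas ours concerns the feedback of the last iterate into an outer iteration.

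Section 2 defines the iterations and Section 3 collects lemmas. The convergence and divergence theorems are stated in Section 4 and applied to efficiency in Section 5. Section 6 gives a small example and Section 7 some remarks. The theorems of Section 4 are proved in the Appendix.

## 2. The IHSS iterations

**The IHSS iteration method.** Choose $x^{(0)}$. For $k=0,1,2,\ldots$:

1. Compute $y^{(k)}$ by $\mu_k$ CG steps for $(\alpha I+H)y=b-Ax^{(k)}$, and set $x^{(k+\frac12)}=x^{(k)}+y^{(k)}$.
2. Compute $z^{(k)}$ by $\nu_k$ Lanczos or CGNR steps for $(\alpha I+S)z=r^{(k+\frac12)}$, and set $x^{(k+1)}=x^{(k+\frac12)}+z^{(k)}$.

Arithmetic is exact. The inner iterations start from zero and stop early only if their residual vanishes. We consider two choices of right-hand side:

$$r^{(k+\frac12)}=b-Ax^{(k+\frac12)}\quad(\textit{standard form}),\qquad r^{(k+\frac12)}=(\alpha I-S)y^{(k)}\quad(\textit{short form}).$$

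The proofs in [3] treat the standard form, while the pseudocode there uses the short form. The two agree when the CG solve is exact.

The inner recurrences in [3] have real coefficients. We therefore identify $\mathbb C^n$ with $\mathbb R^{2n}$ and take all data to be real, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. As in [3], $|||x|||=\|(\alpha I+S)x\|$.

For a right-hand side $r$, the $\nu$th *Lanczos* iterate is the unique vector in $\mathcal K_\nu=\operatorname{span}\{r,Sr,\ldots,S^{\nu-1}r\}$ whose residual is orthogonal to $\mathcal K_\nu$. *CGNR* is CG applied to $(\alpha^2I-S^2)z=(\alpha I-S)r$.

The method called CGNE in [3] can be read either as CGNR or as Craig's error-minimizing method. Both readings are covered here, since $\nu$ steps of Craig's method equal $2\nu$ Lanczos steps by Lemma 3.2.

Unless stated otherwise, $\alpha=\alpha^*$ and the system is scaled so that $\alpha=1$. We write

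$$\theta=\sqrt{\kappa_h},\quad s=\sqrt{\kappa_{h,s}-1},\quad \sigma=\frac{\theta-1}{\theta+1},\quad \sigma_h=\frac{\sqrt\theta-1}{\sqrt\theta+1},\quad \sigma_{h,s}=\frac{\sqrt{\kappa_{h,s}}-1}{\sqrt{\kappa_{h,s}}+1}.$$

Then the spectrum of $H$ lies in $[1/\theta,\theta]$, $\|S\|\le s$, and

$$\delta:=1-\sigma^2\in[1/\theta,\,4/\theta].$$

We also put $m=\nu$ for Lanczos and $m=2\nu$ for CGNR.

## 3. Basic lemmas

Define

$$C=(I-H)(I+H)^{-1},\qquad U=(I-S)(I+S)^{-1},\qquad M=CU,\qquad N=I-S^2.$$

The matrix $U$ is orthogonal and $\|C\|\le\sigma$. With $x^*=A^{-1}b$, let

$$u^{(k)}=(I+S)(x^*-x^{(k)}),\qquad h^{(k)}=u^{(k)}-Mu^{(k)}.$$

Within step $k$, let $y_*,z_*$ be the exact solutions of the inner systems, and let $\Delta y=y_*-y^{(k)}$ and $\Delta z=z_*-z^{(k)}$. Put $B=I-H$ in the standard form and $B=2I$ in the short form.

**Lemma 3.1.** *We have $y_*=\frac12h^{(k)}$ and*

$$z_*=Uy^{(k)}+(I+S)^{-1}(2I-B)\Delta y,\tag{3.1}$$

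$$u^{(k+1)}=Mu^{(k)}+g^{(k)},\qquad g^{(k)}=B\Delta y+(I+S)\Delta z.\tag{3.2}$$

**Proof.** Drop the index $k$. The error is $e=\frac12(u+Uu)$, and $(I+H)^{-1}=\frac12(I+C)$. Since $A=(I+H)-(I-S)$,

$$y_*=e-\tfrac12(I+C)Uu=\tfrac12(u-Mu).$$

In both forms $r^{(k+\frac12)}=(I-S)y+(2I-B)\Delta y$, which gives (3.1). Finally,

$$u^{(k+1)}=u-(I+S)y-r^{(k+\frac12)}+(I+S)\Delta z=u-2y_*+B\Delta y+(I+S)\Delta z.\qquad\square$$

Let $\mathcal P_q$ be the set of real polynomials of degree at most $q$ with $p(0)=1$. For a symmetric positive definite $P$, let $\Pi_q(P,v)$ be the shortest vector $p(P)v$ with $p\in\mathcal P_q$. The following facts are known; for the Lanczos method see [8,10].

**Lemma 3.2.** *With $q=\lfloor m/2\rfloor$, the inner errors satisfy*

$$\begin{aligned}(I+H)^{1/2}\Delta y&=\Pi_\mu\big(I+H,(I+H)^{1/2}y_*\big)&&\text{for CG},\\ (I+S)\Delta z&=\Pi_q\big(N,(I+S)z_*\big)&&\text{for CGNR},\\ \Delta z&=\Pi_q\big(N,(-S)^{m-2q}z_*\big)&&\text{for Lanczos}.\end{aligned}$$

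*In particular, $\Delta z=0$ if $m\ge5$ and $z_*$ lies in the sum of $\ker S$ and two other eigenspaces of $N$.*

**Proof.** The first two identities are the minimization property of CG. For the third, let $v=(-S)^{m-2q}z_*$, $r=(I+S)z_*$ and $d=\Pi_q(N,v)=v-Nf(N)v$, where $\deg f<q$. Then $z_*-d$ equals $f(N)(I-S)r$ for even $m$ and $r-Sf(N)(I-S)r$ for odd $m$. Hence $z_*-d\in\mathcal K_m$.

For $0\le i<m$ we have $\langle(I+S)d,S^ir\rangle=\langle d,S^iNz_*\rangle$. If $m-i$ is odd, this vanishes by skew-symmetry. Otherwise it vanishes because $d\perp Nv,\ldots,N^qv$. So $z_*-d$ is the Lanczos iterate.

The last assertion holds because $\Pi_q(N,v)=0$ whenever $v$ lies in a sum of $q$ eigenspaces. $\square$

The next lemma multiplies a Chebyshev polynomial by a factor built from the classical Fejér kernel.

**Lemma 3.3.** *Let $\kappa\ge16$, $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\varrho^q\le e^{-6}$. Then some $p\in\mathcal P_q$ satisfies*

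$$|p(\zeta)|\le 2e^6\varrho^q\,\frac{\zeta-1}{\zeta^2},\qquad 1\le\zeta\le\kappa.$$

**Proof.** Let $j=\lceil\sqrt\kappa\rceil$, let $T_j$ be the Chebyshev polynomial, and put

$$f(\zeta)=\frac{\kappa\,[1-T_j(1-2\zeta/\kappa)]}{2j^2\zeta}.$$

Then $f\in\mathcal P_{j-1}$ and $0\le f(\zeta)\le1/\zeta$ on $[1,\kappa]$. Moreover,

$$\varrho^{-(2j-1)}\le\exp\frac{2(2\sqrt\kappa+1)}{\sqrt\kappa-1}\le e^6,$$

so $q\ge2j-1$. Multiply $(1-\zeta)f(\zeta)^2$ by the Chebyshev polynomial in $\mathcal P_{q-2j+1}$ for $[1,\kappa]$, whose modulus there is at most $2\varrho^{q-2j+1}$. $\square$

For distinct positive nodes $\zeta_0,\ldots,\zeta_q$, let $\ell_j=\prod_{i\ne j}\zeta_i/(\zeta_i-\zeta_j)$ be the Lagrange weights at the origin. Their signs alternate when the nodes are ordered.

The next lemma is a variant of Greenbaum's construction of worst-case right-hand sides [9]. It prescribes how the final error is distributed over the eigenspaces.

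**Lemma 3.4.** *Let $\omega_j>0$ and $\sum_{j=0}^q\omega_j^2=1$. Let $v=\sum_j v_j$ with $Pv_j=\zeta_jv_j$ and $\|v_j\|=|\ell_j|/\omega_j$. Then $\Pi_q(P,v)=p(P)v$, where $p(\zeta_j)=\omega_j^2/\ell_j$. In particular, its $j$th component has norm $\omega_j$.*

**Proof.** The interpolating polynomial $p$ has $p(0)=\sum\omega_j^2=1$, and $\|p(P)v\|=1$. For any $\tilde p\in\mathcal P_q$, the Cauchy–Schwarz inequality gives $1=\sum\ell_j\tilde p(\zeta_j)\le\|\tilde p(P)v\|$. $\square$

For the nodes $1,\kappa$ this gives $p(\kappa)=\omega_1^2(1-\kappa)$. Thus CG polynomials need not be small on the spectrum, and we do not use the matrix-norm estimate (3.1) of [3].

## 4. Convergence and divergence analyses

Two quantities decide convergence:

$$\xi(\mu)=\begin{cases}\kappa_h^{1/2}\sigma_h^\mu&\text{standard form},\\ \kappa_h^{1/4}\sigma_h^\mu&\text{short form},\end{cases}\qquad \eta(\nu)=\begin{cases}(\kappa_h\kappa_{h,s})^{1/2}\sigma_{h,s}^{\nu/2}&\text{Lanczos},\\ \kappa_h^{1/2}\sigma_{h,s}^{\nu}&\text{CGNR}.\end{cases}$$

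### 4.1. Sufficient step numbers

**Theorem 4.1.** *There is an absolute constant $K_1$ with the following property. Let $\alpha=\alpha^*$, $\kappa_h,\kappa_{h,s}\ge100$ and $0<t<1$. If $\xi(\mu_k)\le t/K_1$ and $\eta(\nu_k)\le t/K_1$ for all $k$, then for every $A\in\mathcal A$ and every initial guess,*

$$|||x^{(k)}-x^*|||^2\le(1+t)\big[\sigma^2+t(1-\sigma^2)\big]^k\,|||x^{(0)}-x^*|||^2.$$

*If the skew-Hermitian systems are solved exactly, this holds with no condition on $\eta$ or $S$.*

The proof uses only the residual norm of the second inner solver. Hence the theorem remains true when $\nu_k$ CGNR steps are replaced by $2\nu_k$ GMRES steps, a variant suggested in [3, Section 7].

### 4.2. Necessary step numbers

**Theorem 4.2.** *There are absolute constants $K_0,K_2$ with the following property. Let $\alpha=\alpha^*$ and $\kappa_h,\kappa_{h,s}\ge K_0$. Let $\mu_k=\mu$ and $\nu_k=\nu$ be positive integers, with $\mu\ge2$ in the short form. If*

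$$\xi(\mu)\ge K_2\quad\text{or}\quad\eta(\nu)\ge K_2,$$

*then there is a real $A\in\mathcal A$ of half-bandwidth at most four such that, for every $b$, some initial guess $x^{(0)}\ne x^*$ gives*

$$|||x^{(2k)}-x^*|||\ge\sigma^{-2k}\,|||x^{(0)}-x^*|||,\qquad k=0,1,2,\ldots.$$

Define $\mu^\circ,\nu^\circ$ by $\xi(\mu^\circ)=\eta(\nu^\circ)=1$. We have $\ln(1/\sigma_h)\ge2\kappa_h^{-1/4}$ and $\ln(1/\sigma_{h,s})\ge2\kappa_{h,s}^{-1/2}$, with asymptotic equality. The two theorems therefore locate the transition from divergence to convergence at

$$\mu=\mu^\circ+O(\kappa_h^{1/4}),\qquad \nu=\nu^\circ+O(\kappa_{h,s}^{1/2}).\tag{4.1}$$

This yields the table in Section 1. Extra steps of one solver cannot make up for too few steps of the other. In the short form $\mu^\circ\sim\frac18\kappa_h^{1/4}\ln\kappa_h$, which is half the standard value.

The exclusion of $\mu=1$ in the short form reflects a real exception.

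**Theorem 4.3.** *The short form with $\mu_k=1$ and exact skew-Hermitian solves converges for every positive definite $A$, every $\alpha>0$ and every initial guess.*

In that setting one CG step always converges, whereas two can diverge (see Case 4 in the Appendix).

## 5. Efficiency analyses

Let $\varrho(\mu,\nu)$ be the supremum of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ over $A\in\mathcal A$ and all initial guesses. Suppose that an outer step costs $c_h\mu+c_s\nu+c_0$ operations per unknown, with fixed positive coefficients. Following [3], but with the true worst-case factor in place of an estimate, define

$$\mathscr E=\sup_{\mu,\nu}\frac{-\ln\varrho(\mu,\nu)}{c_h\mu+c_s\nu+c_0}.$$

The supremum is over positive integers, with $\mu\ge2$ in the short form.

**Theorem 5.1.** *For $\alpha=\alpha^*$ and $\kappa_h,\kappa_{h,s}\to\infty$,*

$$\mathscr E^{-1}\sim\tfrac12\sqrt{\kappa_h}\,(c_h\mu^\circ+c_s\nu^\circ).$$

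**Proof.** The $1\times1$ matrix $A=\lambda_-$ shows that $\varrho\ge\sigma$, and $-\ln\sigma\sim2/\sqrt{\kappa_h}$. By Theorem 4.2, $\varrho<1$ forces $\mu\ge(1-o(1))\mu^\circ$ and $\nu\ge(1-o(1))\nu^\circ$. This proves the lower bound for $\mathscr E^{-1}$.

Conversely, apply Theorem 4.1 with $t=1/\ln\kappa_h$. Its hypotheses hold with $\mu=(1+o(1))\mu^\circ$ and $\nu=(1+o(1))\nu^\circ$. It gives $-\ln\varrho\ge(1-t)\delta/2\sim2/\sqrt{\kappa_h}$. $\square$

When $H$ and $S$ have at most $\tau$ and $\tau-1$ nonzeros per row, the operation counts in [3] are $c_h=2\tau+11$, with $c_s=2(\tau+3)$ for Lanczos and $c_s=4(\tau+2)$ for the normal equations. Our examples obey these sparsity bounds when $\tau\ge9$. For the standard form we obtain

$$\begin{aligned}\mathscr E_{\rm Lanczos}^{-1}&\sim\frac{2\tau+11}8\,\kappa_h^{3/4}\ln\kappa_h+\frac{\tau+3}2\sqrt{\kappa_h\kappa_{h,s}}\,\ln(\kappa_h\kappa_{h,s}),\\ \mathscr E_{\rm CGNR}^{-1}&\sim\frac{2\tau+11}8\,\kappa_h^{3/4}\ln\kappa_h+\frac{\tau+2}2\sqrt{\kappa_h\kappa_{h,s}}\,\ln\kappa_h.\end{aligned}$$

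In particular, if $\kappa_{h,s}\ge\kappa_h\to\infty$, then

$$\frac{\mathscr E_{\rm Lanczos}}{\mathscr E_{\rm CGNR}}\sim\frac{\tau+2}{\tau+3}\cdot\frac{\ln\kappa_h}{\ln(\kappa_h\kappa_{h,s})},$$

which can be arbitrarily small. The comparison in [3, (5.7)] places the ratio between $(\tau+2)/(\tau+3)$ and $1$. For the true worst-case efficiencies, that range is asymptotically correct for Craig's method and fails for CGNR.

When the skew-Hermitian systems are solved exactly, no other shift reduces the leading term of the Hermitian work.

**Theorem 5.2.** *Consider the standard form with exact skew-Hermitian solves, any $\alpha>0$ and a constant $\mu\ge1$. Let $\varrho$ be its worst-case factor over all $A$ with $\lambda_-I\preceq H\preceq\lambda_+I$ and arbitrary $S$. Then*

$$\inf_{\alpha,\mu:\ \varrho<1}\ \frac{\mu}{-\ln\varrho}\sim\frac18\kappa_h^{3/4}\ln\kappa_h\qquad(\kappa_h\to\infty).$$

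**Proof.** The upper bound follows from Theorem 4.1 as above. For the lower bound let $\vartheta=\min\{\alpha/\lambda_-,\lambda_+/\alpha\}\le\sqrt{\kappa_h}$. The $1\times1$ matrices $\lambda_\pm$ give

$$\frac1{-\ln\varrho}\ge\frac12\Big(\frac{\kappa_h}{\vartheta}-1\Big).$$

This suffices if $\vartheta\le\kappa_h^{1/8}$.

Otherwise, $\alpha$ is the optimal shift of the subinterval $[\alpha/\vartheta,\alpha\vartheta]$ of $[\lambda_-,\lambda_+]$. In Cases 2 and 4 of the proof of Theorem 4.2 the skew-Hermitian solves are exact. Applied to this subinterval, they give $\mu\ge(\frac12-o(1))\sqrt\vartheta\ln\vartheta$. The quotient is therefore at least $(\frac14-o(1))\kappa_h\vartheta^{-1/2}\ln\vartheta$. Since $\vartheta^{-1/2}\ln\vartheta$ decreases for large $\vartheta$, the minimum is at $\vartheta=\sqrt{\kappa_h}$. $\square$

By comparison, the accelerated splitting of Chen and Wei [6] also uses shifted skew-symmetric solves and needs only $O(\sqrt{\kappa_h})$ products with $H$ per digit. No choice of $\alpha$ and $\mu$ in Theorem 5.2 closes this gap.

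## 6. A small example

Take the standard form with $\mu=1$, any $\nu\ge1$, and $A=H=\operatorname{diag}(\frac19,3,9)$, so that $\alpha^*=1$. The second inner solve is exact. One outer step maps the residual $r$ to

$$(I-H)(I-\varpi H)r,\qquad \varpi=\frac{\|r\|^2}{\langle r,(I+H)r\rangle}.$$

For $r^{(0)}=(0,\sqrt{11},\sqrt{19})^T$ we get $\varpi=30/234=5/39$. The two nonzero components are multiplied by

$$-2\Big(1-\frac{15}{39}\Big)=-\frac{16}{13}\qquad\text{and}\qquad-8\Big(1-\frac{45}{39}\Big)=\frac{16}{13}.$$

The ratio of their moduli is unchanged, so $\varpi=5/39$ at every step. The error grows exactly like $(16/13)^k$, although exact HSS has convergence factor $4/5$.

## 7. Conclusion and remarks

For the optimal shift and constant step numbers, the convergence thresholds and the best worst-case efficiency of IHSS are now known to leading order. The dependence on the skew-Hermitian part is governed by the norm that the inner solver minimizes: minimizing the error costs a term $\ln\kappa_{h,s}$ that minimizing the residual avoids.

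The absolute constants are large and have not been optimized. The divergent orbits start from special vectors, and we do not claim that they attract nearby orbits. The lower bounds do not cover varying step numbers, tolerance-based stopping or inner preconditioning. They are therefore consistent with the favorable experiments in [3, Section 6].

## 8. Appendix

Throughout, $K$ and the constants in $O(\cdot)$ and $\asymp$ are absolute.

**Proof of Theorem 4.1.** Let $D=(I-C^2)^{1/2}=2H^{1/2}(I+H)^{-1}$, so that $\sqrt\delta\,I\preceq D\preceq I$. Put $E_k=\|DUu^{(k)}\|$ and $F_k=\|Du^{(k)}\|$. Then

$$\|Mu^{(k)}\|^2=\|u^{(k)}\|^2-E_k^2,\qquad \sqrt\delta\,\|u^{(k)}\|\le E_k,\qquad \|DMu^{(k)}\|\le E_k.\tag{8.1}$$

For large $K_1$, Lemma 3.3 applies to both inner solvers. First take $\kappa=\theta$ and $\zeta=(1+\lambda)/(1+1/\theta)$, where $\lambda$ is an eigenvalue of $H$. Since

$$\sqrt{1+\lambda}\,\frac{\zeta-1}{\zeta^2}\le\frac{2\lambda}{(1+\lambda)^{3/2}}\le\frac{2\sqrt\lambda}{1+\lambda},$$

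Lemmas 3.1 and 3.2 give

$$\|(I+H)^{1/2}\Delta y\|\le K\sigma_h^{\mu_k}\|Dy_*\|\le K\sigma_h^{\mu_k}(E_k+F_k).$$

The norm of $B(I+H)^{-1/2}$ is at most $\sqrt\theta$ in the standard form and at most $2$ in the short form. In both cases, therefore,

$$\|B\Delta y\|\le K\xi(\mu_k)\sqrt\delta\,(E_k+F_k).$$

These estimates and (3.1) also give $\|z_*\|\le K\|u^{(k)}\|$.

Next take $\kappa=\kappa_{h,s}$. The polynomial of Lemma 3.3 satisfies $\sqrt\zeta\,|p(\zeta)|\le K\sigma_{h,s}^{m/2}$. By Lemma 3.2, $K\sigma_{h,s}^{m/2}\|z_*\|$ bounds $\|(I+S)\Delta z\|$ for CGNR and $\|\Delta z\|$ for Lanczos. Since $\|I+S\|\le\sqrt{\kappa_{h,s}}$, both solvers satisfy

$$\|(I+S)\Delta z\|\le K\eta(\nu_k)\,\theta^{-1}\|u^{(k)}\|\le K\eta(\nu_k)\sqrt\delta\,E_k.$$

This term is absent for exact solves. For large $K_1$ we conclude that

$$\|g^{(k)}\|\le a\sqrt\delta\,(E_k+F_k),\qquad a=t/65.$$

From (3.2) and (8.1),

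$$\begin{aligned}\|u^{(k+1)}\|^2&\le\|u^{(k)}\|^2-E_k^2+2aE_k(E_k+F_k)+a^2(E_k+F_k)^2\\&\le\|u^{(k)}\|^2-E_k^2+5a(E_k^2+F_k^2),\\ F_{k+1}^2&\le2E_k^2+4a^2(E_k^2+F_k^2)\le3E_k^2+\tfrac14F_k^2.\end{aligned}$$

Let $\Phi_k=\|u^{(k)}\|^2+20aF_k^2$. As $\delta\le\frac12$,

$$\Phi_{k+1}\le\|u^{(k)}\|^2-(1-t)E_k^2+10aF_k^2\le[1-(1-t)\delta]\,\Phi_k.$$

The theorem follows from $\|u^{(k)}\|^2\le\Phi_k$ and $\Phi_0\le(1+t)\|u^{(0)}\|^2$. $\square$

**Proof of Theorem 4.2.** We choose a sufficiently small absolute constant $\varepsilon>0$ and put $K_2=16/\varepsilon^3$. We then take $K_0$ large in terms of $\varepsilon$, so that in particular $s\ge3$ and $\delta\le\delta\ln^4\theta\le\varepsilon^2$. Implied constants do not depend on $\varepsilon$.

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $q=\lfloor m/2\rfloor$. Note that the map $u^{(k)}\mapsto u^{(k+1)}$ commutes with multiplication by real scalars.

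*Case 1: $m\le4$.* Take $H=I$ and $S=\bigoplus_{j=0}^qs_jJ$, where $\zeta_j=1+s_j^2=2^{-j}\kappa_{h,s}$. Then CG is exact, $M=0$, and $\sum|\ell_j|\le5$.

By Lemmas 3.1 and 3.2, a step with inner polynomial $p$ multiplies the norm of block $j$ of $u^{(k)}$ by $a_j|p(\zeta_j)|$, where $a_j=\frac12\sqrt{\zeta_j}\,s_j^{m-2q}$. Put

$$\Gamma=\Big(\sum_j|\ell_j|/a_j\Big)^{-1}\ge\frac{\sqrt{\kappa_{h,s}}}{20},\qquad \omega_j^2=\Gamma|\ell_j|/a_j.$$

Choose the block norms of $u^{(0)}$ so that Lemma 3.4 applies with these weights. Every block norm is then multiplied by $\Gamma\ge1/\sigma$. The same polynomial therefore recurs at every step.

*Case 2: $\mu=1$ in the standard form.* Use the example of Section 6. For large $K_0$ it belongs to $\mathcal A$, and $16/13\ge1/\sigma$.

From now on $\mu\ge2$ and $m\ge5$. The remaining two cases rest on the following observations.

*(a) A growing orbit.* Let $R=\sigma^{-2}$. Suppose that a step with $h^{(k)}=h\ne0$ produces $g^{(k)}=g$, that a step with $h^{(k)}=w$ produces $g^{(k)}=0$, and that

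$$Mw=-Rh,\qquad M(h-g)=w-g.\tag{8.2}$$

Set $u^{(0)}=(w+h-g)/(1+R)$. Then $Mu^{(0)}=u^{(0)}-h$. Hence $u^{(0)}\neq0$, $h^{(0)}=h$ and $u^{(1)}=u^{(0)}-(h-g)$. It follows that

$$Mu^{(1)}=u^{(0)}-h-w+g=u^{(1)}-w=-Ru^{(0)}.$$

Thus $h^{(1)}=w$ and $u^{(2)}=-Ru^{(0)}$. By homogeneity $u^{(2k)}=(-R)^ku^{(0)}$, as required.

*(b) Choosing inner products.* Suppose that $\varphi,\chi$ are orthonormal and

$$\|h\|=1,\quad\|h-\varphi\|=O(\varepsilon),\quad\gamma:=\|g\|\asymp\delta/\varepsilon,\quad\|g-\gamma\chi\|=O(\varepsilon\gamma).\tag{8.3}$$

Then $\gamma=O(\varepsilon)$, $\gamma^2=O(\delta)$ and $\langle h,g\rangle=O(\delta)$. Given numbers $t_h=O(\varepsilon)$ and $t_g=O(\delta)$, there is $w'\in\operatorname{span}\{\varphi,\chi\}$ with

$$\langle w',h\rangle=t_h,\qquad\langle w',g\rangle=t_g,\qquad\|w'\|=O(\varepsilon).$$

Indeed, after the second equation is divided by $\gamma$, this is a $2\times2$ system with matrix $I+O(\varepsilon)$ and right-hand side $O(\varepsilon)$.

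In each case we fix one part of $A$ and obtain $h,g$ from Lemma 3.4. We then build the other part so that (8.2) holds. Recovering a matrix from inner-product conditions in this way is familiar from performance estimation [5,12].

*Case 3: $\eta(\nu)\ge K_2$.* Let $s_j=s\cos(j\pi/m)$ and $\zeta_j=1+s_j^2$ for $0\le j\le q$. If $m$ is even, then $s_q=0$. If $m$ is odd, add $s_{q+1}=0$. Let $j_0$ be the index with $s_{j_0}=0$, and take

$$S=\Big(\bigoplus_{j=0}^{j_0}s_jJ\Big)\oplus(0\oplus sJ).$$

We call the last three coordinates the auxiliary space. The matrix $H$ will have at most two distinct eigenvalues. Thus CG will be exact, and $z_*=\frac12Uh^{(k)}$.

For $j\le q$ put $\pi_j=|\ell_j|/\iota_j$, where $\iota_j=\sqrt{\zeta_j}$ for CGNR and $\iota_j=s_j^{m-2q}$ for Lanczos, with $0^0=1$. Write $T_m(t/s)=t^{m-2q}f(1+t^2)$, where $\deg f=q$. Then $f(\zeta_j)=(-1)^j/s_j^{m-2q}$. Since the $\ell_j$ alternate in sign,

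$$\sum_j\pi_j\le|f(0)|=|T_m(\mathrm i/s)|\le\sigma_{h,s}^{-m/2}=:\Lambda.$$

Let $\beta=1$ for CGNR and $\beta=\sqrt{\kappa_{h,s}}$ for Lanczos, and put $Z=\varepsilon\beta/\delta$. Since $\eta=\theta\beta/\Lambda$, the hypothesis gives $\Lambda\le\varepsilon^2Z$. For $1\le j\le q$ choose

$$\omega_j=2\pi_j/Z\quad\text{if }j\in\{1,j_0\},\qquad\omega_j=\varepsilon\sqrt{\pi_j/\Lambda}\quad\text{otherwise}.$$

Their squares sum to $O(\varepsilon^2)$. Define $\omega_0>0$ by $\sum\omega_j^2=1$.

Let $h$ vanish on the auxiliary space and have block norms $\|h_j\|=2\pi_j/\omega_j$ for $j\le q$, and $\|h_{j_0}\|=Z$. Then $\|h_1\|=\|h_{j_0}\|=Z$. The other blocks together have squared norm $O(\Lambda^2/\varepsilon^2)=O(\varepsilon^2Z^2)$.

Let $g=(I+S)\Delta z$ be the perturbation produced by $h$. By Lemmas 3.2 and 3.4, it is supported on the blocks $j\le q$, with $\|g_j\|=\omega_j$ for CGNR and $\|g_j\|=\sqrt{\zeta_j}\,\omega_j$ for Lanczos. Hence $\|g_0\|=\beta\omega_0$ and $\|g-g_0\|=O(\varepsilon\beta)$.

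Divide $h$ and $g$ by $\|h\|$. Then (8.3) holds, with $\varphi$ and $\chi$ the unit vectors along $h_1+h_{j_0}$ and $g_0$. Moreover,

$$\langle\varphi,U\varphi\rangle=\frac12\Big(1+\frac{1-s_1^2}{1+s_1^2}\Big)=\frac1{\zeta_1}\in\Big(0,\frac12\Big].$$

We seek $w$ such that the two-column matrices $V=U\,[\,w,\ h-g\,]$ and $W=\sigma^{-1}[\,-Rh,\ w-g\,]$ satisfy

$$V^TV=W^TW,\qquad V^TW=W^TV.\tag{8.4}$$

The first identity is equivalent to

$$\begin{aligned}\|w\|^2&=\sigma^{-6},\\ 2\langle w,g\rangle&=\sigma^{-6}+\gamma^2-\sigma^2\|h-g\|^2,\\ (R+\sigma^2)\langle w,h\rangle&=R\langle h,g\rangle+\sigma^2\langle w,g\rangle.\end{aligned}$$

The prescribed values of $\langle w,g\rangle$ and $\langle w,h\rangle$ are $O(\delta)$. By (b), the equations hold for $w=w'+\psi$, where $\psi$ is any auxiliary vector with $\|\psi\|^2=\sigma^{-6}-\|w'\|^2=1+O(\varepsilon)$.

The second identity in (8.4) requires the vanishing of

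$$\langle Uw,w-g\rangle+R\langle h,U(h-g)\rangle=\langle U\psi,\psi\rangle+1/\zeta_1+O(\varepsilon).$$

This quantity is positive when $S\psi=0$. When $\psi$ lies in the auxiliary block $sJ$, it is at most $-\frac45+\frac12+O(\varepsilon)<0$. By continuity some $\psi$ gives (8.4).

Now (8.4) implies $(V+W)^T(V-W)=0$. Let $Q$ be the reflection that equals $I$ on the range of $V+W$ and $-I$ on its orthogonal complement. Then $QV=W$. Set

$$C=\sigma Q,\qquad H=(I-C)(I+C)^{-1}.$$

The eigenvalues of $H$ lie in $\{1/\theta,\theta\}$, and (8.2) holds. Finally, $Uw$ lies in the sum of $\ker S$ and the eigenspaces of $N$ for $\zeta_0$ and $\zeta_1$. The step with $h^{(k)}=w$ is therefore exact by Lemma 3.2, and (a) applies.

*Case 4: $\xi(\mu)\ge K_2$.* Take the $\mu+2$ extreme points of $T_{\mu+1}$, transplanted to $[1/\theta,\theta]$. Among the interior points, delete one point $\hat\lambda$ nearest to $1$. Call the remaining points $1/\theta=\lambda_0<\cdots<\lambda_\mu=\theta$, and put $\zeta_j=1+\lambda_j$.

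For interior points $|\hat\lambda-\lambda_j|\le2|1-\lambda_j|$, so no $\lambda_j$ equals $1$. For the endpoints,

$$\frac{|\hat\lambda-\lambda_j|}{1+\hat\lambda}\le\max\{1,\lambda_j\}\le2|1-\lambda_j|.$$

Before the deletion, the moduli of the Lagrange weights sum to $T_{\mu+1}(1/\sigma)\le\sigma_h^{-\mu-1}$. The deletion multiplies weight $j$ by $(\hat\lambda-\lambda_j)/(1+\hat\lambda)$. Thus $\pi_j:=|\ell_j|/|1-\lambda_j|$ satisfies

$$\sum_j\pi_j\le2\sigma_h^{-\mu-1}\le4\sigma_h^{-\mu}=:\Lambda.$$

Let $(i,o)=(0,\mu)$ in the standard form and $(i,o)=(\mu,0)$ in the short form. Take

$$H=\operatorname{diag}(\lambda_0,\ldots,\lambda_\mu,\lambda_i).$$

Let $\varphi$ be coordinate vector $i$ and $\psi$ the last coordinate vector. The matrix $C$ acts on both as $\varsigma\sigma$, for a sign $\varsigma$. The matrix $S$ will have rank at most four, so the second inner solve will be exact by Lemma 3.2.

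The original points are at least $(\theta-1/\theta)/(\mu+1)^2$ apart. Also, $\xi\ge1$ implies $\mu\le\frac12\sqrt\theta\ln\theta$. Hence $|1-\lambda_j|^{-1}=O(\ln^2\theta)$ for all $j$, and

$$\|C^{-1}\|=O(\ln^2\theta).\tag{8.5}$$

Let $\beta_j=|1-\lambda_j|/\sqrt{\zeta_j}$ in the standard form and $\beta_j=2/\sqrt{\zeta_j}$ in the short form. The largest of these numbers is $\beta:=\beta_o$. It is at least $\sqrt\theta/2$ in the standard form and at least $1$ in the short form. So $\beta\sigma_h^\mu/\sqrt\delta\ge\xi/4$, and with $Z=\varepsilon\beta/\delta$ the hypothesis gives

$$\Lambda\le\varepsilon^2\sqrt\delta\,Z.$$

Let $h$ have last coordinate zero and

$$h_j=\frac{2|\ell_j|}{\sqrt{\zeta_j}\,\omega_j},\qquad 0\le j\le\mu.$$

Here $\omega_i$ is chosen so that $h_i=Z$, which gives $\omega_i\le2\Lambda\sqrt\theta/Z\le4\varepsilon^2$. For $j\ne i,o$ we take $\omega_j=\varepsilon\sqrt{\pi_j/\Lambda}$. The normalization $\sum\omega_j^2=1$ then defines $\omega_o=1-O(\varepsilon^2)$.

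By Lemmas 3.2 and 3.4, the resulting perturbation $g=B\Delta y$ has $|g_j|=\beta_j\omega_j$ and last coordinate zero. For $h'=h-Z\varphi$,

$$\delta\|C^{-1}h'\|^2\le\|C^{-1}h'\|^2-\|h'\|^2=\sum_{j\ne i}\frac{4\lambda_jh_j^2}{(1-\lambda_j)^2}\le16\sum_{j\ne i}\frac{\pi_j^2}{\omega_j^2}=O(\varepsilon^2\delta Z^2).$$

Divide $h$ and $g$ by $\|h\|$. Then (8.3) holds, with $\chi$ equal to coordinate vector $o$ up to sign. The last display and (8.5) give

$$\|C^{-1}h\|^2=1+O(\delta),\qquad C^{-1}h=\varsigma\varphi+O(\varepsilon),\qquad\|C^{-1}g\|^2=O(\delta^2\varepsilon^{-2}\ln^4\theta)=O(\delta).$$

We seek $w\in\operatorname{span}\{\varphi,\chi,\psi\}$ such that $V=[\,w,\ h-g\,]$ and $W=C^{-1}[\,-Rh,\ w-g\,]$ satisfy $V^TV=W^TW$. Because $C^{-2}w=Rw$, this is equivalent to

$$\begin{aligned}\|w\|^2&=R^2\|C^{-1}h\|^2,\\ 2R\langle w,g\rangle&=R\|w\|^2+\|C^{-1}g\|^2-\|h-g\|^2,\\ (1+R^2)\langle w,h\rangle&=\langle w,g\rangle+R\langle C^{-1}h,C^{-1}g\rangle.\end{aligned}$$

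These equations prescribe $\|w\|^2=1+O(\delta)$, $\langle w,g\rangle=O(\delta)$ and $\langle w,h\rangle=O(\sqrt\delta)=O(\varepsilon)$. By (b), they have a solution $w=w'+c\psi$ with $c=1+O(\varepsilon)$.

Put $X=V+W$ and $Y=V-W$, so that $X^TY+Y^TX=0$. We have

$$V=[\,\psi,\ \varphi\,]+O(\varepsilon),\qquad W=\varsigma[\,-\varphi,\ \psi\,]+O(\varepsilon).$$

Hence both $X^TX$ and $Y^TY$ equal $2I+O(\varepsilon)$. With the pseudoinverse $X^+$, define

$$G=YX^+,\qquad S=G-G^T(I-XX^+).$$

Then $S+S^T=(X^+)^T(X^TY+Y^TX)X^+=0$. Moreover, $\operatorname{rank}S\le4$ and $\|S\|\le2+O(\varepsilon)\le s$. Since $SX=Y$, we have $(I+S)X=2V$ and $(I-S)X=2W$. Thus $UV=W$, which is (8.2).

The vector $w$ lies in the sum of two eigenspaces of $H$, and $\mu\ge2$. So the step with $h^{(k)}=w$ is exact, and (a) applies.

*Bandwidth.* The matrices in Cases 1 and 2 are already banded. In Case 3 the matrix $H-\theta I$ has rank at most two, and in Case 4 the matrix $S$ has rank at most four. Choose orthonormal coordinates in which this low-rank term is supported on the leading $4\times4$ block. Householder reduction of the other part to half-bandwidth four leaves the first four coordinates fixed. The iteration is invariant under orthogonal similarity, which completes the proof. $\square$

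**Proof of Theorem 4.3.** Scale to $\alpha=1$. Lemma 3.1 holds for any shift, and $\|C\|<1$. Let $P=I+H$, $u=u^{(k)}\ne0$ and $h=h^{(k)}$. One CG step gives $u^{(k+1)}=u-\varpi Ph$, where

$$\frac1{\|P\|}\le\varpi=\frac{\langle h,P^2h\rangle}{\langle h,P^3h\rangle}\le\frac{\|h\|^2}{\langle h,Ph\rangle}.$$

The last inequality follows from the log-convexity of the moments $\langle h,P^jh\rangle$. Also,

$$2\langle u,h\rangle=\|h\|^2+\|u\|^2-\|Mu\|^2\ge\|h\|^2+(1-\|C\|^2)\|u\|^2.$$

Therefore

$$\begin{aligned}\langle u^{(k+1)},P^{-1}u^{(k+1)}\rangle&=\langle u,P^{-1}u\rangle-2\varpi\langle u,h\rangle+\varpi^2\langle h,Ph\rangle\\&\le\Big(1-\frac{1-\|C\|^2}{\|P\|}\Big)\langle u,P^{-1}u\rangle.\qquad\square\end{aligned}$$
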